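# A PIGEONHOLE PROOF OF SHAPIRO'S TURNPIKE THEOREM FOR INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an integer program with integer equality constraints and non-negative variables, and let $B$ be an optimal basis of its linear relaxation. Shapiro's turnpike theorem says that a basic activity whose level in the relaxation is high enough is an optimal first decision in the integer program, however low the other basic levels are. The theorem is proved here from first principles, by one application of the pigeonhole principle and one exchange of activities. The proof gives an explicit threshold that depends only on the constraint matrix. Shapiro's result on partial group relaxations follows as a corollary, and a consequence for shadow prices is noted.

## INTRODUCTION

The aim of this paper is a short, self-contained proof of the main result of Shapiro [8], his Turnpike Theorem 2. It concerns the integer programming (IP) problem

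$$
\begin{aligned}
&\text{minimize} && cw\\
&\text{subject to} && Aw=b,\\
& && w \text{ non-negative integer.}
\end{aligned}\tag{1}
$$

Here $A$ is an $m\times(m+n)$ integer matrix with columns $a_j$ and entries $a_{rj}$, and $c$ is a real row vector. Both are fixed, while the integer vector $b$ varies. Shapiro also takes $c$ to be integer and $A$ to contain an identity matrix, but we need neither assumption.

Write $F(b)$ for the infimum in (1), with $F(b)=+\infty$ if there is no feasible solution. The dynamic programming recursion

$$F(b)=\min_j\,\{c_j+F(b-a_j)\},\qquad b\neq0,\tag{2}$$

chooses activities one at a time. A turnpike theorem names in advance an index at which this minimum is attained.

Let $B$ be an optimal linear programming (LP) basis, and order the columns so that $A=(R,B)$ and $c=(c_R,c_B)$. All we use is that $B$ is nonsingular and that the shadow prices $\pi=c_BB^{-1}$ satisfy

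$$c\ge\pi A.\tag{3}$$

In particular, $F(b)\ge\pi b>-\infty$ for every $b$. Put $\bar b=B^{-1}b$ and

$$K_B=\{b:\ b\text{ integer and }\bar b\ge0\}.$$

For $b\in K_B$, the vector $(0,\bar b)$ is an optimal LP solution.

Gomory [5] used the finite group $\mathbb Z^m/B\mathbb Z^m$ to treat the case in which all components of $\bar b$ are large. Shapiro [8] treated the case in which only some are large. His proof introduces group problems with side constraints and proceeds by induction on the number of those constraints. At each step it partitions a residue class of right hand sides and follows infinite chains within it.

The shortest later proofs that we know go through proximity theorems. If some optimal solution of (1) differs from $(0,\bar b)$ by at most $P$ in each component, then that solution uses $a_{n+i}$ whenever $\bar b_i>P$. The work lies in finding a $P$ independent of $b$, a question going back to Blair and Jeroslow [2]. Cook, Gerards, Schrijver and Tardos [3] obtain it from the generators of a polyhedral cone, using Cramer's rule and Carathéodory's theorem. Eisenbrand and Weismantel [4] use the Steinitz rearrangement lemma. Aliev, Averkov, Jones and Oertel [1] use a volume estimate and Minkowski's convex body theorem. If no explicit constant is wanted, one may instead rely on the finite generation of polyhedral cones alone, or on the finiteness of Graver's test set [6], which comes from the lemmas of Gordan and Dickson.

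The proof below uses none of these results. It also needs no group, induction, limit or extremal choice of solution. Its threshold is no better than the one implied by [1]; the gain is in simplicity.

Two of its ideas are borrowed. Exchanging part of a solution at no extra cost, on the strength of LP optimality, is the method of [5] and [3]. Following a line segment by nearby lattice points and counting their images under the matrix is a device in the spirit of Dirichlet's approximation argument. Pottier [7] used it to bound minimal solutions of homogeneous systems, and a similar count of partial sums appears in [4]. What we add is to round the integer solution and the LP solution *separately*, in a number of steps *fixed in advance by $A$*. A single exchange then brings in the desired activity.

Vector inequalities, integer parts $\lfloor x\rfloor$ and fractional parts $\{x\}=x-\lfloor x\rfloor$ are taken componentwise.

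## THE TURNPIKE THEOREM

Define

$$s_r=\sum_{j=1}^{m+n}|a_{rj}|,\qquad T=\prod_{r=1}^m(2s_r-1).\tag{4}$$

No row of $A$ is zero, since $B$ is nonsingular. Thus $T$ is a positive integer. It counts the integer $m$-vectors $d$ with $|d_r|<s_r$ for all $r$.

**TURNPIKE THEOREM:** *Let $A=(R,B)$ be an integer matrix with $B$ nonsingular, and let $c$ satisfy (3). For every set $I\subseteq\{1,\dots,m\}$ and every $b\in K_B$ with $\bar b_i\ge T$ for all $i\in I$,*

$$F(b)=c_{n+i}+F(b-a_{n+i}),\qquad i\in I.$$

In words, any basic activity whose LP level is at least $T$ attains the minimum in (2). This is Turnpike Theorem 2 of [8], with all of its thresholds $t_i^{**}$ equal to $T$.

We first show that every feasible solution has a part $z$ that can be traded for basic activities at levels $u$. Costs play no role in this step.

**LEMMA:** *Let $b\in K_B$ and let $w$ be feasible in (1). There are integer vectors $z$ and $u$ such that*

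$$Az=Bu,\qquad 0\le z\le w,\qquad u\ge\lfloor\bar b/T\rfloor .$$

*Proof:* Put $v=(0,\bar b)$, and for $k=0,1,\dots,T$ put

$$w^k=\lfloor kw/T\rfloor,\qquad v^k=\lfloor kv/T\rfloor .$$

Since $Aw=Av$,

$$A(w^k-v^k)=A\bigl(\{kv/T\}-\{kw/T\}\bigr).\tag{5}$$

The left side is an integer vector. The $r$th component of the right side is less than $s_r$ in absolute value, because two fractional parts differ by less than 1. So the $T+1$ vectors (5) take at most $T$ values, and two indices $k<l$ give the same one.

Define $z=w^l-w^k$ and $(0,u)=v^l-v^k$. Then $Az=Bu$. From $0\le w^k\le w^l\le w$ we get $0\le z\le w$. Finally, since $\bar b\ge0$,

$$u=\lfloor l\bar b/T\rfloor-\lfloor k\bar b/T\rfloor\ \ge\ \lfloor (l-k)\bar b/T\rfloor\ \ge\ \lfloor\bar b/T\rfloor .\qquad\blacksquare$$

*Proof of the Theorem:* Fix $i\in I$. Adding one unit of activity $n+i$ to a solution for $b-a_{n+i}$ gives a solution for $b$. Hence $F(b)\le c_{n+i}+F(b-a_{n+i})$.

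The reverse inequality is trivial if $F(b)=+\infty$. Otherwise let $w$ be any feasible solution for $b$, and take $z$ and $u$ from the lemma. Then $u\ge0$ and $u_i\ge1$, so

$$w'=w-z+(0,u)$$

is feasible for $b$ and uses activity $n+i$ at least once. It costs no more than $w$, because (3) and $z\ge0$ give

$$cz\ \ge\ \pi Az=\pi Bu=c_Bu .$$

Removing one unit of activity $n+i$ from $w'$ leaves a solution for $b-a_{n+i}$. Therefore

$$cw\ \ge\ cw'\ \ge\ c_{n+i}+F(b-a_{n+i}),$$

and taking the infimum over $w$ finishes the proof. $\blacksquare$

In [8] the theorem is deduced from Lemma 4 of that paper, which is where the induction takes place. The deduction can now be reversed. Let $F_I(b)$ be the value of (1) when the variables $w_{n+i}$, $i\in I$, may be integers of either sign. Then $F_I(b)-\pi b$ is the value of Shapiro's group problem with side constraints, his problem (9).

**COROLLARY 1:** *Under the assumptions of the theorem on $A$ and $c$, if $b\in K_B$ and $\bar b_i\ge T-1$ for all $i\in I$, then $F_I(b)=F(b)$.*

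*Proof:* Clearly $F_I(b)\le F(b)$. Let $w$ be feasible in the relaxed problem. Choose a non-negative integer vector $u$, zero outside $I$, with $w+(0,u)\ge0$. Pass from $b$ to $b+Bu$ by adding one column at a time. Each time a column $a_{n+i}$ is added, the new vector $b'$ lies in $K_B$ and has $\bar b'_i\ge T$, so the theorem applies. Hence

$$F(b)+c_Bu=F(b+Bu)\le cw+c_Bu .$$

Thus $F(b)\le cw$ for every such $w$, and $F(b)\le F_I(b)$. $\blacksquare$

Taking $I=\{1,\dots,m\}$ gives Gomory's theorem in the form stated as Lemma 1 of [8].

## SHADOW PRICES

Let $C(b)=F(b)-\pi b$ be the amount by which the LP prices understate the IP cost. The theorem reduces the values of $C$ on all of $K_B$ to a finite table. Finiteness results of this kind are known; see Wolsey [9] and Cook et al. [3].

For $b\in K_B$, define

$$\rho(b)=b-Bu,\qquad u_i=\max\bigl(0,\ \lfloor\bar b_i\rfloor-T+1\bigr),\quad i=1,\dots,m.$$

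Every component of $B^{-1}\rho(b)$ lies in $[0,T)$, so the integer vector $\rho(b)$ takes only finitely many values.

**COROLLARY 2:** *Under the assumptions of the theorem on $A$ and $c$, we have $C(b)=C(\rho(b))$ for every $b\in K_B$.*

*Proof:* Since $\pi a_{n+i}=c_{n+i}$, the theorem gives $C(b)=C(b-a_{n+i})$ whenever $b\in K_B$ and $\bar b_i\ge T$. The vector $b-a_{n+i}$ is again in $K_B$. Repeating such subtractions until none is possible leads to $\rho(b)$. $\blacksquare$

In particular, let $e_r$ be the $r$th unit vector, and suppose that $b$ and $b+e_r$ are feasible right hand sides in $K_B$. Then

$$F(b+e_r)-F(b)=\pi_r+C(\rho(b+e_r))-C(\rho(b)).$$

The marginal cost of requirement $r$ is therefore its LP shadow price plus the difference of two entries of the table. This holds near the boundary of $K_B$ as well as deep inside it.
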